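\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\psh}[2]{\langle #1,#2\rangle}
\newcommand{\reg}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\title{Consistency Bias of the Fréchet Mean in Quotient Space\\ at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A template $t_0$ is observed after a random isometric transformation and the addition of a noise of level $\sigma$. It is estimated by the Fréchet mean in the quotient space. Devilliers, Allassonnière, Trouvé and Pennec proved that the bias of this method lies within $2\|t_0\|$ of $\sigma K$, the bias obtained for the null template.
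In the first part, we determine the best possible bounds in terms of $\sigma K$ and $\|t_0\|$, under the same hypotheses.
In the second part, we prove our main result: for a Gaussian noise whose law is invariant under the group, the bias is less than $2\sigma K$, whatever the group, the template and the noise level. No such bound holds for general noise. We also obtain the second term of the bias for large noise and, for white noise, a lower bound at every noise level in terms of the dimension of the orbits.
In the third part, we treat finite samples. With white noise and $I$ observations, the worst-case error of the empirical Fréchet mean is of order $\sigma(K+I^{-1/2})$, with constants independent of the group and of the dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{General Introduction}

In shape analysis, in signal processing and in medical imaging, a common way to recover a prototype from noisy transformed copies is to register the copies and to average them. In its least squares form, this procedure computes a Fréchet mean in a quotient space. Since registration also fits the noise, the result is biased even with infinitely many observations~\cite{big,mio,dev2}.

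The main theorem of Devilliers, Allassonnière, Trouvé and Pennec~\cite[Section 2.2]{dev} quantifies this consistency bias $CB$ for any isometric action on a Hilbert space:
\begin{equation}
\sigma K-2\|t_0\|\leq CB\leq \sigma K+2\|t_0\|.
\label{old}
\end{equation}
Here $t_0$ is the template, $\sigma$ is the noise level, and $K$ depends only on the action and on the standardized noise. Thus $CB\sim\sigma K$ for large $\sigma$. In~\cite{dev2}, the same authors gave another upper bound for general groups, of order $\sigma K+\sqrt{\sigma K\|t_0\|}$. They also gave a bound free of the template, $CB\leq w\sqrt{8\log|G|}$, for a finite group $G$ and a white noise of standard deviation $w$ per coordinate~\cite[Theorem 3.3]{dev2}. For small Gaussian noise, Miolane, Holmes and Pennec~\cite{mio} related the bias to the curvature of the orbit.

More recent works consider particular models. Zheng and Zhang~\cite{zhe} find the small noise asymptotics of the variance gained by registration under cyclic shifts. Yin and Ling~\cite{yin} analyze registration of noise to a fixed template in the Procrustes model. Serov, Balanov and Bendory~\cite{ser} bound the bias of hard assignment in finite Gaussian mixtures, for large and for small noise. Mixon, Needham and Willey~\cite{mix} study the computation of the Fréchet mean for finite groups. To our knowledge, it was not known whether $\sigma K$ controls the bias outside the large noise regime.

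\subsection{Can the Template Increase the Bias? Two Simple Cases}

Let $\{\pm1\}$ act on $\R$, with a standard Gaussian noise $\xi$. The bias is $\E|t_0+\sigma\xi|-|t_0|$. It decreases from $\sigma K$ to $0$ as $|t_0|$ grows, while the upper bound in~\eqref{old} goes to infinity. One may then guess that the null template is always the worst one. This already fails for $\{\pm\mathrm{Id}\}$ acting on $\R^2$, where a Gaussian noise can give $CB=\sqrt2\,\sigma K$ (Section~\ref{sec:rem}). We will see that the guess is right up to a factor $2$ for invariant Gaussian noises, and wrong by an arbitrarily large factor for general noises.

\subsection{Settings and Notation}

We work in the framework of~\cite{dev}. A group $G$ acts by linear isometries on a separable real Hilbert space $M$, whose unit sphere is $S$. The orbit of $a$ is $[a]$. We set
\[
d_Q(a,b)=\inf_{g\in G}\|a-g\cdot b\|,\qquad \reg ab=\sup_{g\in G}\psh a{g\cdot b},
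\]
so that $d_Q(a,b)^2=\|a\|^2-2\reg ab+\|b\|^2$. The quantity $\reg ab$ (the max filter of~\cite{cah}) is symmetric. As a function of $b$, it is invariant, sublinear and $\|a\|$-Lipschitz.

\emph{Generative model.} We observe
\[
Y=\Phi\cdot t_0+\sigma\epsilon,\qquad \sigma>0,\quad \E(\epsilon)=0,\quad \E(\|\epsilon\|^2)=1,
\]
where the random transformation $\Phi\in G$ is independent of $\epsilon$. Let
\[
\theta(v)=\E\reg v\epsilon,\qquad K=\sup_{v\in S}\theta(v).
\]
We always assume that the support of $\epsilon$ contains a point which is not fixed by $G$. Then $0<K\leq1$ by~\cite{dev}. Throughout the paper we write
\[
\kappa=\sigma K,\qquad \tau=\|t_0\|.
\]

\emph{Fréchet mean.} The variance at $m$ is $F(m)=\E(d_Q(m,Y)^2)$. A Fréchet mean is a minimizer $m_\star$ of $F$, and its consistency bias is $CB=d_Q(t_0,m_\star)$. Every statement on $CB$ applies to each Fréchet mean, whenever one exists.

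We borrow from~\cite{dev} the use of polar coordinates. Let $\lambda(v)=\E\reg vY$ and $\mu=\sup_S\lambda$. For $r\geq0$ and $v\in S$,
\begin{equation}
F(rv)=r^2-2r\lambda(v)+\tau^2+\sigma^2.
\label{polar}
\end{equation}
Jensen's inequality, applied conditionally on $\Phi$, gives $\lambda(v)\geq\reg v{t_0}$. Hence $\mu\geq\tau$, and $\mu=\kappa$ when $\tau=0$. In all cases $\mu>0$, and
\begin{equation}
\inf F=\tau^2+\sigma^2-\mu^2.
\label{minF}
\end{equation}
The Fréchet means are the points $m_\star=\mu v_\star$ with $v_\star\in S$ and $\lambda(v_\star)=\mu$. For such a point,
\begin{equation}
CB^2=\mu^2-2\mu\reg{v_\star}{t_0}+\tau^2,\qquad CB\geq\mu-\tau.
\label{CB}
\end{equation}

\subsection{Questions and Contributions}

\emph{Questions}:
\begin{itemize}
\item What are the best bounds on $CB$ in terms of $\sigma K$ and $\|t_0\|$?
\item Is the bias at most a constant times $\sigma K$ at every noise level?
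\item What happens with a finite sample?
\end{itemize}

\emph{Contribution}: Theorem~\ref{theo:any} answers the first question. For large $\sigma$, it replaces the term $2\|t_0\|$ of the upper bound~\eqref{old} by a term which tends to $0$. Our main result, Theorem~\ref{theo:main}, concerns invariant Gaussian noises. It gives
\[
\|m_\star\|^2\leq\|t_0\|^2+\sigma^2K^2\qquad\text{and}\qquad CB<2\sigma K
\]
without any condition on the group, the template or the noise level. Since $CB=\sigma K$ for $t_0=0$, this determines the worst-case bias within a factor $2$. Theorem~\ref{theo:sample} does the same for every sample size.

The main tool is a contraction which transports a Gaussian mixture towards a Gaussian law. Such maps go back to Caffarelli~\cite{caf}. We use the heat flow construction of Kim and Milman~\cite{kim}, in the direction studied by Mikulincer and Shenfeld~\cite[Theorem 3]{mik}, and we prove the version that we need. Our observation is that, for a mixture over an orbit, the map commutes with the group. It therefore contracts the quotient space, and this compares the variance of the data with the variance of pure noise.

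Section~\ref{sec:any} deals with arbitrary noises, Section~\ref{sec:gauss} with Gaussian noises, and Section~\ref{sec:sample} with finite samples.

\section{Consistency Bias with an Arbitrary Noise}
\label{sec:any}

\subsection{Optimal Quantification of the Consistency Bias}

\begin{Theorem}
\label{theo:any}
For any standardized noise,
\begin{equation}
(\kappa-2\tau)^+\leq CB\leq
\begin{cases}
\sqrt{\kappa^2+\tau^2}&\text{if }\tau\leq\kappa,\\
\sqrt{2\kappa\tau}&\text{if }\tau\geq\kappa.
\end{cases}
\label{any}
\end{equation}
If $\epsilon$ and $-\epsilon$ have the same law, then $\mu\geq\kappa$ and $CB\geq(\kappa-\tau)^+$. For each value of $(\kappa,\tau)$, these bounds on $CB$ are the best possible over all actions and all such noises.
\end{Theorem}

The lower bound in~\eqref{any} is that of~\cite{dev}; only its optimality is new. The upper bound implies $CB\leq\sigma K+\|t_0\|^2/(2\sigma K)$.

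\begin{proof}[Proof of Theorem~\ref{theo:any}]
By sublinearity, $\mu=\lambda(v_\star)\leq\reg{v_\star}{t_0}+\kappa$. We insert this in~\eqref{CB}:
\[
CB^2\leq\mu^2-2\mu(\mu-\kappa)+\tau^2=\kappa^2+\tau^2-(\mu-\kappa)^2.
\]
This gives the first case. If $\tau\geq\kappa$, then $\mu-\kappa\geq\tau-\kappa\geq0$, which gives the second case.

For $v\in S$ and $y\in M$, sublinearity also yields
\[
2\reg v{\sigma\epsilon}\leq\reg v{y+\sigma\epsilon}+\reg{-v}{y-\sigma\epsilon}.
\]
Take $y=\Phi\cdot t_0$. If the noise is symmetric, we get $2\sigma\theta(v)\leq\lambda(v)+\lambda(-v)\leq2\mu$. Thus $\mu\geq\kappa$, and $CB\geq\kappa-\tau$ by~\eqref{CB}. Optimality follows from the three examples below.
\end{proof}

\subsection{Examples Showing Optimality}

In these examples $\Phi$ is the identity.

\begin{Example}[Lower bounds]
Let $\{\pm1\}$ act on $\R$ and let $t_0=\tau$. Let $\sigma\epsilon$ equal $\frac\kappa{2q}$ with probability $q\in(0,1)$, and $-\frac\kappa{2(1-q)}$ otherwise. Then $\sigma K=\E|\sigma\epsilon|=\kappa$ and
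\[
CB=\E|\tau+\sigma\epsilon|-\tau=(\kappa-2(1-q)\tau)^+.
\]
The choice $q=1/2$ gives the bound for symmetric noises, and $q\to0$ gives the general bound.
\end{Example}

\begin{Example}[Upper bound for $\tau\leq\kappa$]
\label{ex:plane}
Let $\{\pm\mathrm{Id}\}$ act on $\R^2$, with $t_0=(\tau,0)$ and $\epsilon=(0,\xi)$, where $\xi$ is a uniform sign (compare~\cite[Example 3.10]{mix}). Then $K=1$ and $\lambda(v)=\max(\tau|v_1|,\kappa|v_2|)$. So $(0,\kappa)$ is a Fréchet mean, and $CB=\sqrt{\kappa^2+\tau^2}$.
\end{Example}

\begin{Example}[Upper bound for $\tau>\kappa$]
\label{ex:cube}
Fix $p\in(0,1/2)$. Equip $\Omega=\{-1,1\}^n$ with the product measure under which each coordinate $\omega_i$ equals $-1$ with probability $p$. Let $M=L^2(\Omega)$. Let $G$ be the group of products of an even number of coordinates, acting by multiplication. Define $y_i\in M$ by
\[
y_i=\frac1{1-p}\ \text{ on }\{\omega_i=1\},\qquad y_i=-\frac1n\ \text{ on }\{\omega_i=-1\}.
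\]
We take $Y$ uniform on $\{y_1,\dots,y_n\}$, $t_0=\frac1n\sum_iy_i$ and $\sigma\epsilon=Y-t_0$.

Minimizing $\sum_i\|m-g_iy_i\|^2$ first in $m$ shows that the Fréchet means are the averages $\frac1n\sum_ig_iy_i$ of largest norm. The absolute value of such an average is at most $h=\frac1n\sum_i|y_i|$ at each point of $\Omega$. Equality holds everywhere exactly when $g_i\omega_i$ does not depend on $i$, for instance when $g_i=\omega_1\omega_i$. Hence the Fréchet means form the single orbit $[\omega_1h]$.

Let $n\to\infty$. By the law of large numbers, the three norms
\[
\|t_0-1\|,\qquad\|h-1\|,\qquad\Big\|\frac1n\sum_i|y_i-1|-2p\Big\|
\]
tend to $0$. So $\tau\to1$, and
\[
\kappa=\max_{g_1,\dots,g_n}\Big\|\frac1n\sum_ig_i(y_i-t_0)\Big\|\leq2p+o(1).
\]
A product of $j$ distinct coordinates has mean $(1-2p)^j$. The largest value for odd $j$ is $1-2p$, so $d_Q(\omega_1,1)^2=4p$ and $CB^2\to4p$. Together with~\eqref{any}, this gives $\kappa\to2p$ and
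\[
\frac{CB}{\sqrt{2\kappa\tau}}\to1,\qquad\frac{CB}{\sigma K}\to\frac1{\sqrt p}.
\]

To reach prescribed values $\tau_0>\kappa_0$ exactly, take $2p$ slightly above $\kappa_0/\tau_0$ and rescale so that $\kappa=\kappa_0$. Then raise the norm of the template to $\tau_0$ by adding a noiseless coordinate on which $G$ acts trivially. This last step changes neither $CB$ nor $\kappa$.
\end{Example}

Since $p$ can be arbitrarily small, no inequality $CB\leq C\sigma K$ holds for all noises.

\section{Consistency Bias with an Invariant Gaussian Noise}
\label{sec:gauss}

\subsection{A Bound Which Does Not Depend on the Template}

We call $\epsilon$ an \emph{invariant Gaussian noise} if it is Gaussian and if $g\cdot\epsilon$ has the law of $\epsilon$ for all $g\in G$. Equivalently, its covariance operator, which may be degenerate, commutes with the action. White noise in $\R^N$ is invariant for every isometric action. Stationary Gaussian processes in $L^2(\R/\mathbb Z)$ are invariant for time translations.

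\begin{Theorem}
\label{theo:main}
Let $\epsilon$ be an invariant Gaussian noise. For every template and every noise level:
\begin{enumerate}[(i)]
\item The number $\mu$, which is the norm of every Fréchet mean, satisfies
\[
\max(\kappa,\tau)\leq\mu\leq\sqrt{\kappa^2+\tau^2}.
\]
\item We have $CB<2\sigma K$. More precisely,
\[
(\kappa-\tau)^+\leq CB\leq
\begin{cases}
\sqrt{\kappa^2+\tau^2}&\text{if }\tau\leq\kappa,\\[1mm]
\dfrac{2\kappa\tau}{\sqrt{\kappa^2+\tau^2}}&\text{if }\tau\geq\kappa.
\end{cases}
\]
\item Every $m\in M$ such that $F(m)\leq F(t_0)$ satisfies $d_Q(t_0,m)\leq2\sigma K$.
\item If $\kappa\geq2\tau$, the direction $v_\star$ of a Fréchet mean satisfies
\[
0\leq CB-\big(\sigma K-\reg{v_\star}{t_0}\big)\leq\frac{2\tau^2}\kappa,
\qquad\theta(v_\star)\geq K\Big(1-\frac{2\tau^2}{\kappa^2}\Big).
\]
\end{enumerate}
\end{Theorem}

The proof has three steps:
\begin{itemize}
\item We shrink the template to $0$ along a flow which contracts the quotient space. So the minimal variance is smallest for pure noise.
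\item By~\eqref{minF}, this is the inequality $\mu^2\leq\kappa^2+\tau^2$.
\item We apply this inequality to all the multiples of $t_0$. By convexity, we get a bound on the angle between the Fréchet mean and the orbit of the template.
\end{itemize}

\subsection{The Variance Is Smallest for Pure Noise}

We treat the variance and the empirical variance together. Let $X$ be a square integrable random vector in $M$, with independent copies $X_1,X_2,\dots$ We set
\[
V_\infty(X)=\inf_{m\in M}\E\big(d_Q(m,X)^2\big),\qquad
V_I(X)=\E\Big(\inf_{m\in M}\frac1I\sum_{i=1}^Id_Q(m,X_i)^2\Big).
\]
For $I\in\{1,2,\dots,\infty\}$, we have three properties.
\begin{enumerate}
\item[(V1)] $V_I(X)$ depends only on the law of $[X]$, that is, on the probabilities $\mathbb P(X\in B)$ of the invariant Borel sets $B$.
\item[(V2)] $|V_I(X)^{1/2}-V_I(X')^{1/2}|\leq\E(\|X-X'\|^2)^{1/2}$, by the triangle inequality and Minkowski's inequality.
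\item[(V3)] If $T:M\to M$ is $1$-Lipschitz and commutes with $G$, then $V_I(T(X))\leq V_I(X)$. Indeed, $d_Q(T(m),T(x))\leq d_Q(m,x)$ for all $m$ and $x$.
\end{enumerate}

\begin{Lemma}
\label{lem:flow}
Suppose that $M$ is finite dimensional. Let $Z$ be a centered Gaussian vector whose covariance $\Sigma$ is invertible and commutes with $G$. For all $y\in M$, $u\geq0$ and $I\leq\infty$,
\[
V_I\big(e^{-u\Sigma^{-1}}y+Z\big)\leq V_I(y+Z).
\]
In particular, $V_I(Z)\leq V_I(y+Z)$.
\end{Lemma}

\begin{proof}
Replacing $G$ by the closure of its image in the orthogonal group does not change $d_Q$. So we may assume that $G$ is compact. Let $\Psi$ be uniform on $G$ and independent of $Z$. We set
\[
y_u=e^{-u\Sigma^{-1}}y,\qquad X_u=\Psi\cdot y_u+Z,\qquad W_u=\Sigma^{-1}(\Psi\cdot y_u).
\]
Since the law of $Z$ is invariant, (V1) gives $V_I(X_u)=V_I(y_u+Z)$.

Let $\phi$ be the density of $Z$. The density of $X_u$ is
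\[
p_u(x)=\E\,\phi(x-\Psi\cdot y_u)=\phi(x)e^{\psi_u(x)},
\]
where
\[
\psi_u(x)=\log\E\,e^{\psh x{W_u}}-\tfrac12\psh{y_u}{\Sigma^{-1}y_u}.
\]
The function $\psi_u(x)$ is smooth in $(u,x)$ and invariant in $x$. Its gradient and its Hessian in $x$ are the mean and the covariance of $W_u$ under the law reweighted by $e^{\psh x{W_u}}$. Thus $\psi_u$ is convex. Since $\|W_u\|\leq\|\Sigma^{-1}y\|$, both derivatives are bounded uniformly in $u\geq0$ and $x$. The equation
\[
\partial_uT_u(x)=-\nabla\psi_u(T_u(x)),\qquad T_0(x)=x,
\]
therefore defines a diffeomorphism $T_u$ of $M$ for each $u\geq0$. The vector field commutes with $G$, so $T_u$ does too.

\emph{The map $T_u$ is $1$-Lipschitz.} With $a=T_u(x)$ and $a'=T_u(x')$, convexity gives
\[
\partial_u\|a-a'\|^2=-2\psh{\nabla\psi_u(a)-\nabla\psi_u(a')}{a-a'}\leq0.
\]

\emph{The vector $T_u(X_0)$ has the law of $X_u$.} As $\Sigma$ commutes with $G$, we have $\partial_u(\Psi\cdot y_u)=-W_u$. Hence
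\[
\partial_up_u(x)=\operatorname{div}\E\big(\phi(x-\Psi\cdot y_u)W_u\big)=\operatorname{div}(p_u\nabla\psi_u)(x).
\]
The Jacobian determinant $J_u$ of $T_u$ satisfies $\partial_uJ_u=-(\Delta\psi_u\circ T_u)J_u$. It follows that
\[
\partial_u\big((p_u\circ T_u)J_u\big)
=\big((\partial_up_u-\psh{\nabla p_u}{\nabla\psi_u}-p_u\Delta\psi_u)\circ T_u\big)J_u=0.
\]
So $(p_u\circ T_u)J_u=p_0$, and the claim follows by a change of variables.

By (V3), $V_I(X_u)\leq V_I(X_0)$. Finally $y_u\to0$ as $u\to\infty$, so (V2) gives the last assertion.
\end{proof}

\begin{Proposition}
\label{prop:var}
Let $\epsilon$ be an invariant Gaussian noise in $M$, which may be infinite dimensional. Then $V_I(Y)\geq V_I(\sigma\epsilon)$ for all $I\leq\infty$.
\end{Proposition}

\begin{proof}
Conditioning on $\Phi$ and using the invariance of the noise, we see that $[Y]$ and $[t_0+\sigma\epsilon]$ have the same law. The covariance of $\epsilon$ has finite trace and commutes with $G$. Let $P_n$ be the orthogonal projection on the sum of its eigenspaces with eigenvalue at least $1/n$. Then $P_n$ has finite rank, it commutes with $G$, and $\E(\|\epsilon-P_n\epsilon\|^2)\to0$.

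For a random vector with values in $P_nM$, the quantity $V_I$ is the same in $M$ and in $P_nM$, because replacing $m$ by $P_nm$ does not increase its distance to the data. So (V1), (V3) and Lemma~\ref{lem:flow} give
\[
V_I(Y)=V_I(t_0+\sigma\epsilon)\geq V_I(P_nt_0+\sigma P_n\epsilon)\geq V_I(\sigma P_n\epsilon).
\]
The last term tends to $V_I(\sigma\epsilon)$ by (V2).
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}

By~\eqref{minF}, $V_\infty(Y)=\tau^2+\sigma^2-\mu^2$ and $V_\infty(\sigma\epsilon)=\sigma^2-\kappa^2$. So Proposition~\ref{prop:var} gives $\mu^2\leq\kappa^2+\tau^2$. We know that $\mu\geq\tau$, and $\mu\geq\kappa$ by Theorem~\ref{theo:any}. This proves~(i). Since the template is arbitrary, we have shown that
\begin{equation}
\forall v\in S,\ \forall y\in M,\qquad\E\reg v{y+\sigma\epsilon}\leq\sqrt{\|y\|^2+\kappa^2}.
\label{key}
\end{equation}
The other statements rest on the following consequence of~\eqref{key}.

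\begin{Lemma}
\label{lem:angle}
For each $v\in S$, there is $\alpha\in[0,\pi]$ such that
\[
\tau\cos\alpha\leq\reg v{t_0}
\qquad\text{and}\qquad
\lambda(v)-\tau\cos\alpha\leq\min\big(\kappa\sin\alpha,\ \sigma\theta(v)\big).
\]
\end{Lemma}

\begin{proof}
If $\tau=0$, take $\alpha=\pi/2$. Otherwise, consider
\[
f(s)=\E\reg v{s\,\Phi\cdot t_0+\sigma\epsilon},\qquad s\in\R.
\]
This function is convex and $\tau$-Lipschitz. So it has a subgradient at $s=1$ of the form $\tau\cos\alpha$. By sublinearity,
\[
\tau\cos\alpha\leq f(2)-f(1)\leq\reg v{t_0}.
\]
Since $f(1)=\lambda(v)$, the subgradient inequality reads
\[
\lambda(v)-\tau\cos\alpha\leq f(s)-s\tau\cos\alpha\qquad\text{for all }s\in\R.
\]
At $s=0$ the right-hand side is $\sigma\theta(v)$. By~\eqref{key}, applied conditionally on $\Phi$, it is always at most $\sqrt{s^2\tau^2+\kappa^2}-s\tau\cos\alpha$. The infimum of this expression over $s$ is $\kappa\sin\alpha$.
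\end{proof}

\begin{proof}[Proof of (ii)]
By Theorem~\ref{theo:any}, only the upper bound for $\tau\geq\kappa$ remains. Lemma~\ref{lem:angle} applied to $v_\star$ gives
\[
\tau\leq\mu\leq\tau\cos\alpha+\kappa\sin\alpha.
\]
Thus $\tau(1-\cos\alpha)\leq\kappa\sin\alpha$, which means $\alpha\leq2\arctan(\kappa/\tau)$. This angle is at most $\pi/2$, so $\sin\alpha\leq2\kappa\tau/(\kappa^2+\tau^2)$. Moreover $0\leq\mu-\tau\cos\alpha\leq\kappa\sin\alpha$. By~\eqref{CB},
\[
CB^2\leq(\mu-\tau\cos\alpha)^2+\tau^2\sin^2\alpha\leq(\kappa^2+\tau^2)\sin^2\alpha\leq\frac{4\kappa^2\tau^2}{\kappa^2+\tau^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (iii)]
Write $m=rv$ with $r\geq0$ and $v\in S$, and take $\alpha$ from Lemma~\ref{lem:angle}. Let $\rho=(r^2-2r\tau\cos\alpha+\tau^2)^{1/2}$. Then $\rho\geq d_Q(t_0,m)$ and $\rho\geq r\sin\alpha$. By~\eqref{polar},
\[
F(m)\geq\sigma^2+\rho^2-2\kappa r\sin\alpha\geq\sigma^2+\rho(\rho-2\kappa).
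\]
On the other hand, $F(t_0)\leq\E(\|Y-\Phi\cdot t_0\|^2)=\sigma^2$. So $F(m)\leq F(t_0)$ forces $\rho\leq2\kappa$.
\end{proof}

\begin{proof}[Proof of (iv)]
Apply Lemma~\ref{lem:angle} to $v_\star$, and let $c=\cos\alpha$ and $b=\reg{v_\star}{t_0}$. We have $\kappa\leq\mu\leq\tau c+\kappa(1-c^2/2)$, hence $0\leq c\leq2\tau/\kappa$. Therefore
\[
\sigma\theta(v_\star)\geq\mu-\tau c\geq\kappa-2\tau^2/\kappa,
\]
which is the second assertion. We also get $0\leq\tau c\leq b\leq\tau\leq\kappa/2$. By~\eqref{CB} and~(i),
\[
(\kappa-b)^2\leq(\mu-b)^2\leq CB^2\leq\kappa^2+2\tau^2-2\kappa b\leq(\kappa-b)^2+2\tau^2.
\]
Thus $0\leq CB-(\kappa-b)\leq\tau^2/(\kappa-b)\leq2\tau^2/\kappa$.
\end{proof}

\subsection{Remarks about Theorem~\ref{theo:main} and Its Proof}
\label{sec:rem}

\emph{Sharpness.} In Example~\ref{ex:plane}, take $\xi$ standard Gaussian, so that $K=\sqrt{2/\pi}$. Inequality~\eqref{key} on the real line gives
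\[
\lambda(v)=\E|\tau v_1+\sigma v_2\xi|\leq\sqrt{\tau^2v_1^2+\kappa^2v_2^2},
\]
with equality at $v=(0,1)$. For $\tau\leq\kappa$, the point $(0,\kappa)$ is again a Fréchet mean, and the upper bound in~(ii) is attained. In particular, the constant in $CB<2\sigma K$ cannot be taken below $\sqrt2$. In~(iii) the constant $2$ is optimal: if $t_0=0$, then $F(2m_\star)=F(0)$ by~\eqref{polar}.

\emph{Finite groups.} For a white noise of standard deviation $w$ per coordinate, the usual bound on a maximum of Gaussian variables gives $\sigma K\leq w\sqrt{2\log|G|}$. So~(ii) contains the bound $w\sqrt{8\log|G|}$ of~\cite{dev2}, and it can be much smaller. For instance, let a cyclic group rotate one plane of $\R^N$ and fix its orthogonal complement. Then $\sigma K\leq w\sqrt{\pi/2}$, so $CB<w\sqrt{2\pi}$ whatever $|G|$, $N$ and $t_0$.

\emph{Fixed points.} Subtracting a fixed point from $t_0$ translates the data and the Fréchet means. So, in~(ii) and in~\eqref{any}, $\tau$ can be replaced by the distance from $t_0$ to the set of fixed points.

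\medskip
Statement~(iv) refines the expansion $CB=\sigma K+o(\sigma)$ of~\cite{dev}.

\begin{Corollary}
Let $\epsilon$ be an invariant Gaussian noise. The set $S_\star=\{v\in S:\theta(v)=K\}$ is not empty. If Fréchet means exist for large $\sigma$, then there are $v_\sigma\in S_\star$ such that
\[
CB=\sigma K-\reg{v_\sigma}{t_0}+o(1)\qquad\text{as }\sigma\to\infty.
\]
If $S_\star$ is a single orbit, the second term does not depend on $\sigma$. If the covariance of $\epsilon$ is injective, Fréchet means exist for every $\sigma$.
\end{Corollary}

\begin{proof}
Let $P_n$ be as in the proof of Proposition~\ref{prop:var}. Since $\reg{P_nv}\epsilon=\reg v{P_n\epsilon}$, we have $|\theta(v)-\theta(P_nv)|\leq\E\|\epsilon-P_n\epsilon\|$ on the unit ball. So $\theta$ is weakly continuous on this ball.

Take a sequence in $S$ along which $\theta$ tends to $K$. It has a subsequence converging weakly to some $v$ with $\theta(v)=K$. As $\theta(v)\leq K\|v\|$ and $K>0$, we get $\|v\|=1$, and the convergence is strong. Hence $S_\star$ is not empty and, by~(iv), the distance from $v_\star$ to $S_\star$ tends to $0$. The expansion follows from~(iv).

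If the covariance is injective, then $\E\|Y-P_nY\|\to0$. The same argument shows that $\lambda$ attains its supremum on $S$.
\end{proof}

\begin{Remark}
The proof of~(iii) uses the Gaussian hypothesis only through~\eqref{key}. Let $\epsilon$ be any standardized noise, and let $\zeta$ be a centered Gaussian vector with invariant law. Suppose that $\E f(\epsilon)\leq\E f(\zeta)$ for every convex Lipschitz function $f$. Then~\eqref{key} holds with $\kappa$ replaced by $\sigma K'$, where $K'=\sup_{v\in S}\E\reg v\zeta$. Hence $CB\leq2\sigma K'$.

This covers subgaussian noises in $\R^N$. Indeed, suppose that $\mathbb P(|\psh v\epsilon|>ax)\leq2e^{-x^2/2}$ for all $v\in S$ and $x\geq0$. By~\cite[Theorem 1.1]{han}, the comparison then holds with $\zeta$ a white noise of standard deviation $Ca$ per coordinate, where $C$ is a universal constant.
\end{Remark}

\subsection{A Lower Bound at Every Noise Level for White Noise}

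The lower bounds above vanish when $\sigma K\leq\|t_0\|$. For white noise, we can also use Lemma~\ref{lem:flow} to compare $t_0$ with larger templates. This gives a positive lower bound for every $\sigma$, as soon as some orbit is infinite.

\begin{Proposition}
\label{prop:white}
Let $M=\R^N$ and $\epsilon\sim\mathcal N(0,\mathrm{Id}/N)$. Let $k$ be the largest dimension of the closure of an orbit. For every template, $(\|m_\star\|^2-\|t_0\|^2)/\sigma^2$ is a nondecreasing function of $\sigma$. It is at least $k/N$, and it tends to $K^2$ as $\sigma\to\infty$. In particular, $K\geq\sqrt{k/N}$ and, for every $\sigma>0$,
\[
CB\geq\sqrt{\|t_0\|^2+\frac kN\sigma^2}-\|t_0\|.
\]
\end{Proposition}

\begin{proof}
Let $U(y)=V_\infty(y+\epsilon)$. By~\eqref{minF} and scaling,
\[
\frac{\mu^2-\tau^2}{\sigma^2}=1-U(t_0/\sigma).
\]
The function $U$ is continuous by (V2), and $U(0)=1-K^2$. Since the covariance is scalar, Lemma~\ref{lem:flow} says that $r\mapsto U(ry)$ is nondecreasing on $[0,\infty)$. This gives the monotonicity and the limit. It remains to prove that $U\leq1-k/N$.

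We may assume that $G$ is a closed subgroup of $O(N)$. Let $\mathfrak g$ be its Lie algebra, and take $y$ such that the tangent space $\mathfrak gy$ has dimension $k$. For $z\in\R^N$, choose $A\in\mathfrak g$ such that $Ay$ is the orthogonal projection of $z$ on $\mathfrak gy$. As $r\to\infty$,
\[
d_Q(ry,ry+z)\leq\|re^{A/r}y-ry-z\|\longrightarrow\operatorname{dist}(z,\mathfrak gy).
\]
The left-hand side is also at most $\|z\|$. By monotonicity and the reverse Fatou lemma,
\[
U(y)\leq\limsup_{r\to\infty}\E\big(d_Q(ry,ry+\epsilon)^2\big)\leq\E\big(\operatorname{dist}(\epsilon,\mathfrak gy)^2\big)=1-\frac kN.
\]
The points $y$ with $\dim\mathfrak gy=k$ are dense, because some $k\times k$ minor of the map $A\mapsto Ay$ is a nonzero polynomial in $y$. By continuity, the bound holds for all $y$. The bound on $CB$ now follows from~\eqref{CB}.
\end{proof}

For $G=SO(N)$ with $N\geq2$, we have $k=N-1$ and $CB=\E\|Y\|-\tau$. If $t_0\neq0$, both the bias and our lower bound are equivalent to $\frac{(N-1)\sigma^2}{2N\tau}$ as $\sigma\to0$. Thus Proposition~\ref{prop:white} is a nonasymptotic counterpart of the bias of order $\sigma^2$ found in~\cite{mio}. The difference $\|m_\star\|^2-\|t_0\|^2$ is the alignment gain studied in~\cite{zhe} for cyclic shifts.

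\section{Template Estimation with a Finite Sample}
\label{sec:sample}

Let $Y_i=\Phi_i\cdot t_0+\sigma\epsilon_i$, for $i=1,\dots,I$, be independent copies of $Y$. The empirical variance is $F_I(m)=\frac1I\sum_id_Q(m,Y_i)^2$, and its minimizers are the empirical Fréchet means. We set
\[
\widehat K=\sup_{g_1,\dots,g_I\in G}\Big\|\frac1I\sum_{i=1}^Ig_i\cdot\epsilon_i\Big\|
=\sup_{v\in S}\frac1I\sum_{i=1}^I\reg v{\epsilon_i},\qquad K_I=\E(\widehat K^2)^{1/2}.
\]
The computation in polar coordinates shows that $V_I(\epsilon)=1-K_I^2$. It also shows that, for $t_0=0$, an empirical Fréchet mean has norm $\sigma\widehat K$. So $\sigma K_I$ is the root mean square error for the null template.

\begin{Theorem}
\label{theo:sample}
Let $\epsilon$ be an invariant Gaussian noise. Let $\hat m$ be an empirical Fréchet mean or, more generally, a random point such that $F_I(\hat m)\leq F_I(t_0)$. For all $t_0$, $\sigma$ and $I$,
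\[
\E\big(d_Q(t_0,\hat m)^2\big)^{1/2}\leq2\sigma K_I.
\]
If $\epsilon$ is a white noise in $\R^N$, the empirical Fréchet mean satisfies
\[
\sigma\max\Big(K,\frac1{\sqrt I}\Big)\leq\sup_{t_0\in\R^N}\E\big(d_Q(t_0,\hat m)^2\big)^{1/2}\leq4\sigma K+\frac{8\sigma}{\sqrt I}.
\]
\end{Theorem}

The idea is to compare the sample with the one obtained by doubling the noise.

\begin{proof}[Proof of Theorem~\ref{theo:sample}]
Apply the identity $\|a\|^2+\|a-2z\|^2=2\|a-z\|^2+2\|z\|^2$ to $a=g\cdot m-x$, and take the infimum over $g$. We get
\[
d_Q(m,x)^2+d_Q(m,x+2z)^2\leq2d_Q(m,x+z)^2+2\|z\|^2.
\]
We choose $m=\hat m$, $x=\Phi_i\cdot t_0$ and $z=\sigma\epsilon_i$, and we average over $i$. Since $F_I(\hat m)\leq F_I(t_0)\leq\frac{\sigma^2}I\sum_i\|\epsilon_i\|^2$, this gives
\[
d_Q(t_0,\hat m)^2+\inf_{m\in M}\frac1I\sum_{i=1}^Id_Q(m,\Phi_i\cdot t_0+2\sigma\epsilon_i)^2\leq\frac{4\sigma^2}I\sum_{i=1}^I\|\epsilon_i\|^2.
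\]
By Proposition~\ref{prop:var} at the noise level $2\sigma$, the expectation of the infimum is at least $4\sigma^2(1-K_I^2)$. The right-hand side has expectation $4\sigma^2$. This proves the first assertion.

The worst-case error thus lies between $\sigma K_I$ and $2\sigma K_I$. It remains to show that, for white noise,
\[
\max(K,I^{-1/2})\leq K_I\leq2K+4I^{-1/2}.
\]
The lower bound follows from $\E\widehat K\geq K$ and $\widehat K\geq\|\frac1I\sum_i\epsilon_i\|$.

For the upper bound, let $f(v)=\frac1I\sum_i\reg v{\epsilon_i}$, and let $S'$ be a $\frac12$-net of $S$ with at most $5^N$ points. As $f$ is sublinear, $\widehat K\leq\max_{S'}f+\widehat K/2$. For $v\in S$, the variable $f(v)$ has mean at most $K$. Both $f(v)$ and $\widehat K$ are $(NI)^{-1/2}$-Lipschitz functions of the standard Gaussian vector $(\sqrt N\epsilon_i)_{i\leq I}$. Gaussian concentration and the Gaussian Poincaré inequality~\cite{bou} give
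\[
\E\widehat K\leq2K+2\sqrt{\frac{2\log5}I}\leq2K+\frac{3.6}{\sqrt I},\qquad\operatorname{Var}(\widehat K)\leq\frac1{NI}.
\]
Hence $K_I^2\leq(2K+4I^{-1/2})^2$.
\end{proof}

\section{Conclusions and Discussion}

The constant $K$ was introduced in~\cite{dev} to describe the bias for large noise. For invariant Gaussian noises, we have shown that it governs the worst-case bias at every noise level: this bias lies between $\sigma K$ and $2\sigma K$. For general noises, the template cannot be removed from the bound, and Theorem~\ref{theo:any} gives the exact dependence on its norm.

The conclusion of~\cite{dev} suggested, assuming a central limit theorem in the quotient, that the bias is negligible compared with the fluctuations when $K\ll I^{-1/2}$. For white noise, Theorem~\ref{theo:sample} confirms this threshold without that assumption. The empirical Fréchet mean has an error of order $\sigma/\sqrt I$, uniformly over the templates, if and only if $K=O(I^{-1/2})$.

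We have not found the best constant $C$ such that $CB\leq C\sigma K$ for all invariant Gaussian noises. It lies between $\sqrt2$ and $2$, and only the case $\|t_0\|>\sigma K$ is open. Our proofs also require an isometric action, and we do not know whether a similar comparison holds for the pre-variance studied in~\cite{dev}.

\end{document}
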